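# Homing Users Once for Many Traffic Matrices: Two Potential Links Versus Three

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Migration lets an operator choose where each user attaches to the network. Since moving users is costly, one placement should serve many traffic matrices. We study how to place $n$ users in an undirected network with splittable routing so as to minimize the worst congestion over $K$ given matrices. The answer changes sharply between two and three potential links per user. With at most two, for every fixed $\varepsilon>0$, a randomized algorithm running in expected polynomial time comes within $n^{\varepsilon}$ times a polylogarithmic factor of the optimum. With three, approximation within $n^{1/2-\varepsilon}$ or $K^{1-\varepsilon}$ is NP-hard, even in a star network. The algorithm rests on a new approximation for multicut under many weight functions. This also gives an $n^{\varepsilon}$-approximation for min-max correlation clustering in general weighted graphs, where the best ratio we know of is $O(\sqrt n)$.

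## 1. INTRODUCTION

Traffic engineering with migration [1] gives every user a list of *potential links* and lets the operator activate one of them. Experiments in [1] show sizable gains, and two potential links per user already deliver most of them.

That framework optimizes for one traffic matrix. Real traffic varies, and a user cannot be moved every time it does. The authors of [1] expect that few migrations will be needed once users are homed well. To act on that expectation, an operator must find a placement that remains good as the traffic changes. This raises two questions:

- If one placement serves all anticipated matrices well, can such a placement be found efficiently?
- How does the answer depend on the number of potential links?

Optimizing for the sum of the $K$ matrices can lose a factor of $K$. We show that this loss is essentially unavoidable with three potential links, and that it can be avoided with two.

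For undirected networks with $m$ nodes and at most two potential links per user, we approximate the worst-case congestion within
$$n^{1/h}\,(\log (nmK))^{O(h)}$$
in expected time $n^{O(h)}$ times a polynomial, for any integer $h\ge1$ (Theorem 5.1). Constant $h$ gives polynomial time. A growing $h$ gives the subpolynomial ratio $2^{O(\sqrt{\log s\log\log s})}$ in quasi-polynomial time, where $s=nmK$.

The two-link case contains a basic cut problem. With just two routers, it asks for an $s$–$t$ cut that is light under each of $K$ weight functions. For this problem we know of no earlier general guarantee substantially below $\min\{K,n\}$. For the special case that minimizes the cut weight at the worst vertex, the known ratio is $O(\sqrt n)$ [6]. Our main technical result (Theorem 5.2) brings both down to $n^\varepsilon$, up to logarithms of $K$, and covers multicut as well.

**Organization.** Section 2 recalls the model of [1], and Section 3 extends it to many matrices. Section 4 proves hardness for three links. Section 5 gives the algorithm for two links, and Section 6 applies it to cuts and clustering. Sections 7 and 8 cover related work and open questions.

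## 2. TE WITH MIGRATION TODAY

The network is a connected undirected graph with $m$ nodes, link set $E$, and capacities $c_e>0$. Each of the $n$ users $u$ has a list $L_u$ of potential links, identified with the nodes they reach. Potential links have unlimited capacity. A *placement* $\pi$ selects $\pi(u)\in L_u$ for every user.

A traffic matrix $D$ asks for $D(u,v)$ units of flow from $\pi(u)$ to $\pi(v)$. Flow may split over paths, and both directions of a link share its capacity. The *congestion* $\mathrm{cong}(\pi,D)$ is the minimum, over all such flows, of the largest ratio of load to capacity.

The objectives in [1] are total link cost and total throughput. We use congestion instead. Its reciprocal is the factor by which all traffic can grow before some link must overflow.

## 3. TE WITH MANY MATRICES

### 3.1 One Placement, Many Matrices

We are given matrices $D_1,\dots,D_K$. The goal is to approximate
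$$\mathrm{OPT}=\min_\pi\ \max_{j\le K}\ \mathrm{cong}(\pi,D_j).$$
The benchmark may reroute for each matrix, but it may not move users. Congestion is convex in $D$, so a bound for these matrices also holds on their convex hull.

### 3.2 Robust Multicut

An instance of *robust multicut* has a set $X$ of $\nu\ge2$ vertices, some *terminal pairs*, and nonnegative weight functions $w_1,\dots,w_J$ on pairs of vertices. We call all pairs *edges*. A solution is a partition of $X$ that separates every terminal pair. Its value is the maximum over $j$ of the total $w_j$-weight of the edges it cuts.

## 4. THREE LINKS ARE HARD

THEOREM 4.1. *For every $\varepsilon>0$, it is NP-hard to approximate $\mathrm{OPT}$ within $n^{1/2-\varepsilon}$, or within $K^{1-\varepsilon}$. This holds even if the network is a star with unit capacities and every user has three potential links.*

PROOF. We reduce from positive 1-in-3 SAT [14]. There are $q$ clauses, each containing three distinct variables, and every variable occurs in some clause. The question is whether some assignment makes exactly one variable true in each clause.

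Fix an integer $M$. For each variable $x$ and each $i\in\mathbb Z_M$, create a router $(x,i)$ joined to a hub by a unit-capacity link. For each clause $(x,y,z)$ and each $(i,k)\in\mathbb Z_M^2$, create a user with list
$$\{(x,i),\ (y,k),\ (z,i+k)\}.$$
Let $U_a$ be the set of users that list router $a$. Two routers of different variables in a clause share exactly one of that clause's users. Thus $|U_a\cap U_b|\le q$ whenever $a\ne b$.

Create one matrix $D_a$ per router $a$. In it, every two users of $U_a$ exchange a total of $1/|U_a|$ units, and there is no other traffic. If a router holds $t$ users of $U_a$, its link carries
$$t(|U_a|-t)/|U_a|. \tag{1}$$

*Suppose the formula is satisfiable.* Place each user at the listed router whose variable is true. If $a$ belongs to a true variable, it holds all of $U_a$, and $D_a$ causes no load. Otherwise every router holds at most $q$ users of $U_a$. Hence $\mathrm{OPT}\le q$.

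*Suppose some placement has worst-case congestion $\alpha<M/64$.* Expression (1) is at least $\min\{t,|U_a|-t\}/2$. Call router $a$ *on* if it holds all but at most $2\alpha$ users of $U_a$. Every other router holds at most $2\alpha$ users. Let $p_x$ be the fraction of the routers of $x$ that are on.

Fix a clause $(x,y,z)$. Each of its $3M$ routers is listed by $M$ of its $M^2$ users, so
$$M^2\le(p_x+p_y+p_z)M^2+6\alpha M .$$
Thus $p_x+p_y+p_z>3/4$.

Next, an on router of $x$ and an on router of $y$ share a user of this clause, and at least one of the two misses that user. Distinct pairs of routers give distinct users. Therefore $p_xp_yM^2\le4\alpha M$, so $p_xp_y<1/16$. The same holds for the other two pairs of variables. Setting $x$ true exactly when $p_x\ge1/4$ now satisfies the formula.

The gap is therefore $M/(64q)$, while $n=qM^2$ and $K\le3qM$. Take $M$ to be a sufficiently large constant power of $q$. □

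## 5. APPROXIMATION ALGORITHM

THEOREM 5.1. *Suppose the network is undirected and $|L_u|\le2$ for every user. For every integer $h\ge1$, a randomized algorithm finds a placement whose congestion is at most*
$$n^{1/h}(\log(2nmK))^{O(h)}\cdot\mathrm{OPT}$$
*for all $K$ matrices. One fixed routing attains this bound for all of them. The expected running time is $n^{O(h)}$ times a polynomial in the input length.*

We derive this from the following result.

THEOREM 5.2. *For an integer $h\ge1$, put*
$$B=\lceil\nu^{1/h}\rceil,\qquad \ell=\lfloor\log_2\nu\rfloor+1,\qquad \Lambda=16\ell^5+2\ln(2J).$$
*A randomized algorithm always returns a $16B\Lambda^{h+1}$-approximate robust multicut. Its expected running time is $\nu^{O(h)}$ times a polynomial in the input length.*

### 5.1 Overview of the Algorithm

A linear relaxation assigns distances $d$ to the vertices, with $\sum_e w_j(e)d(e)\le1$ for every $j$. A ball of random radius cuts each edge with probability $O(d(e))$. Every weight function is then small in expectation, yet each radius may be very bad for one of them.

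We construct approximate balls with two guarantees. Each edge is cut with probability at most a modest multiple of its length, and each weight function obeys a hard bound.

The construction is recursive. We pick a random band of width roughly $1/B$ and cover it with small *tiles*. Crowded neighborhoods block fewer than half of the band's possible positions. Once we avoid those positions, each tile lies in a subproblem that is $B$ times smaller.

Working at scale $1/B$ costs a factor of about $B$, and this factor must not compound across levels.

- In the edge probabilities it cancels, because a short edge meets the band with probability $O(1/B)$.
- In the hard bound we remove it by *conditioning*. Each recursive call conditions on two nearby vertices being separated. This restores unit scale and preserves all the weight constraints.

The recursive calls are independent, so their total weight concentrates around its mean. The factor $B$ therefore appears only once in the final bound.

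### 5.2 Local Distributions

We use a relaxation in the style of Sherali and Adams [15]. A *local distribution $\mu$ of order $t$* specifies a distribution on the partitions of every set $Q\subseteq X$ with $|Q|\le t$. We require that:

1. The distributions are consistent under restriction to subsets.
2. Every terminal pair is separated with probability one.
3. For every $j$, every $Q$ with $|Q|\le t-2$, and every partition $P$ of $Q$,
$$\sum_e w_j(e)\,\mu[P\text{ and }e\text{ is cut}]\le\mu[P].$$

This is a linear program of size $J\nu^{O(t)}$. Any solution of value at most one gives a feasible point.

Write $d(u,v)=\mu[u,v\text{ are separated}]$. For $t\ge3$ this satisfies the triangle inequality, and
$$\sum_e w_j(e)d(e)\le1\qquad\text{for all }j. \tag{2}$$

If $d(u,z)>0$, let $\mu^{uz}$ be obtained by conditioning on the separation of $u$ and $z$. Let $d^{uz}$ denote its distances.

LEMMA 5.3. *If $\mu$ has order $t\ge5$, then $\mu^{uz}$ is a local distribution of order $t-2$. Moreover,*
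$$d^{uz}(e)\le \frac{d(e)}{d(u,z)},\qquad d(u,v)\ge d(u,z)\bigl(1-d^{uz}(z,v)\bigr). \tag{3}$$

PROOF. Define the new distribution on $Q$ by conditioning the old one on $Q\cup\{u,z\}$. The first two requirements are inherited. For the third, the event "$P$ holds and $u,z$ are separated" is a disjoint union of partitions of $Q\cup\{u,z\}$. Add their constraints and divide by $d(u,z)$.

The first inequality in (3) follows from the definition of conditional probability. For the second, if $u$ is separated from $z$ and $v$ is together with $z$, then $u$ is separated from $v$. □

### 5.3 Carving and Concentration

For $T\subseteq R$, let $\partial_RT$ be the set of edges between $T$ and $R\setminus T$. The next lemma is a form of standard region growing [3, 8]. It requires neither symmetry nor a triangle inequality, which lets each center use its own conditional distances.

LEMMA 5.4. *Let $W\subseteq R\subseteq X$ and $\eta>0$. For each $c\in W$, let $g_c:R\to\mathbb R_{\ge0}$ satisfy $g_c(c)=0$. In polynomial time we can find centers $c_a\in W$ and radii $r_a\in\{0,\eta,\dots,(\ell-1)\eta\}$, for $a=1,2,\dots$, with the following property. Define $R_1=R$ and*
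$$I_a=\{v\in R_a:g_{c_a}(v)\le r_a\},\qquad O_a=\{v\in R_a:g_{c_a}(v)<r_a+\eta\},\qquad R_{a+1}=R_a\setminus I_a .$$
*Then the sets $I_a$ cover $W$, and each vertex belongs to at most $\ell$ of the sets $O_a$.*

PROOF. Give each vertex mass one. We maintain that the remaining vertices have total mass at most $\nu$.

While a vertex of $W$ remains, take it as the next center. Choose a radius for which $O_a$ has at most twice the mass of $I_a$. Such a radius exists: otherwise the mass would more than double $\ell$ times, starting from at least one, and would exceed $2^\ell>\nu$.

Remove $I_a$ and double the mass of every vertex in $O_a\setminus I_a$. The total mass does not increase. A vertex is therefore doubled at most $\ell-1$ times, and it is removed at most once. □

We call this *carving $W$ inside $R$ with step $\eta$*. The procedure is deterministic and uses at most $|W|$ centers.

We also need a Chernoff bound. Let $Z$ be a sum of independent variables in $[0,H]$, with $\mathbb EZ\le A$. Since $\mathbb E\exp(Z/H)\le\exp(2A/H)$, Markov's inequality gives
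$$\Pr[Z>2A+H\ln(2J)]\le\frac1{2J}. \tag{4}$$

### 5.4 Constructing a Ball

Put $\gamma=1/\ell^2$.

LEMMA 5.5. *Let $\mu$ have order at least $2i+3$. Let $R\subseteq X$ with $|R|\le B^i$, let $c\in X$, and let $r\ge0$. A randomized procedure $\mathrm{BALL}_i(\mu,R,c,r)$ returns a set $T$ such that:*

(a) $\{v\in R:d(c,v)\le r\}\subseteq T\subseteq\{v\in R:d(c,v)<r+\gamma\}$;

(b) $\Pr[e\in\partial_RT]\le\Lambda^i d(e)$ *for every edge $e$*;

(c) $w_j(\partial_RT)\le14B\Lambda^i$ *for every $j$, with probability one.*

For $i=0$, return $\{v\in R:d(c,v)\le r\}$. There are no edges inside $R$, so all three properties hold.

For $i\ge1$, put
$$\rho=\frac{\gamma}{22B},\qquad \eta=\frac{\rho}{\ell},\qquad f(v)=d(c,v).$$
Call $v\in R$ *heavy* if more than $B^{i-1}$ vertices of $R$ are within distance $2\rho$ of it. The procedure has four steps.

- **Step I: Choose a band.** The candidate thresholds are $\theta=r+k\rho$ for $k=1,\dots,22B-2$. A candidate is *blocked* if its band
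$$W=\{v\in R:\theta\le f(v)\le\theta+\rho\}$$
contains a heavy vertex. Choose an unblocked candidate uniformly at random.

- **Step II: Carve the band.** Carve $W$ inside $R$ with step $\eta$, using $g_u=d(u,\cdot)$. This gives centers $u_a$, radii $r_a$, and sets $R_a,I_a,O_a$. Note that $r_a+\eta\le\rho$. Put
$$Y_a=\{v\in R_a:d(u_a,v)\le2\rho\}.$$
Since $u_a$ is not heavy, $|Y_a|\le B^{i-1}$.

- **Step III: Shape each tile.** For each $a$, carve $Y_a\setminus O_a$ inside $Y_a$ with step $\gamma$, using $g_z=d^{u_az}(z,\cdot)$. The conditioning is defined because $d(u_a,z)\ge r_a+\eta$ for $z\in Y_a\setminus O_a$. Denote the resulting centers, radii, remaining sets and outer sets by $z_{ab}$, $r_{ab}$, $Y_{ab}$ and $O_{ab}$. With independent randomness, compute
$$T_{ab}=\mathrm{BALL}_{i-1}(\mu^{u_az_{ab}},\,Y_{ab},\,z_{ab},\,r_{ab}).$$
The tile is $T_a=Y_a\setminus\bigcup_bT_{ab}$.

- **Step IV: Assemble and check.** Form
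$$T=\{v\in R:f(v)<\theta\}\cup\bigcup_aT_a .$$
Return $T$ if it satisfies (c). Otherwise restart from Step I.

PROOF OF LEMMA 5.5. We use induction on $i$. By Lemma 5.3 and the bound on $|Y_a|$, the recursive calls meet the hypotheses. We analyze one attempt and account for restarts at the end.

*Many thresholds are unblocked.* Take a maximal set of heavy vertices whose pairwise distances exceed $4\rho$. Their balls of radius $2\rho$ are disjoint, so the set has at most $B-1$ members. Every heavy vertex is within $4\rho$ of a member $y$. Every blocked threshold therefore lies in an interval $[f(y)-5\rho,\,f(y)+4\rho]$, which contains at most ten candidates. At least $12B$ candidates are unblocked.

*The tiles satisfy $I_a\subseteq T_a\subseteq O_a$.* By inductive property (a), each $T_{ab}$ contains the corresponding inner set of the carving and is contained in $O_{ab}$. So the sets $T_{ab}$ cover $Y_a\setminus O_a$, which gives $T_a\subseteq O_a$.

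If $v\in T_{ab}$, its conditional distance from $z_{ab}$ is less than $\ell\gamma=1/\ell$. By (3), and since $r_a+\eta\le\ell\eta$,
$$d(u_a,v)>(r_a+\eta)(1-1/\ell)\ge r_a .$$
Thus no vertex of $I_a$ is removed from the tile.

*Property (a).* Since $\theta>r$, the set $T$ contains every $v\in R$ with $f(v)\le r$. The tiles cover $W$, and each tile vertex is at distance less than $\rho$ from a center in $W$. Hence, for $v\in R$,
$$f(v)\le\theta+\rho\ \Longrightarrow\ v\in T\ \Longrightarrow\ f(v)<\theta+2\rho\le r+\gamma. \tag{5}$$
This proves (a).

*Short boundary edges come from recursive calls.* Call an edge *short* if $d(e)\le\rho$, and *long* otherwise. Say that call $(a,b)$ is *responsible* for $e$ if one endpoint of $e$ is in $O_a$ and the other is in $O_{ab}$. Responsibility depends only on $\theta$. By Lemma 5.4, at most $2\ell^2$ calls are responsible for any edge.

Let $e=vv'$ be short, with $v\in T$ and $v'\in R\setminus T$. By (5), $f(v')>\theta+\rho$. So $f(v)>\theta$, and $v$ lies in some tile $T_a$.

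The vertex $v'$ is in no tile. It is therefore in no inner set of Step II, so $v'\in R_a$. Also $d(u_a,v')<2\rho$, so $v'\in Y_a$. As $v'\notin T_a$, we have $v'\in T_{ab}$ for some $b$.

The vertex $v$ lies in none of the sets removed from $Y_a$, so $v\in Y_{ab}$. Thus $e\in\partial_{Y_{ab}}T_{ab}$. Since $v\in O_a$ and $v'\in O_{ab}$, this call is responsible for $e$.

By inductive property (b) and (3), any one call cuts $e$ with probability at most $\Lambda^{i-1}d(e)/\eta$. Given $\theta$, the expected number of responsible calls that cut $e$ is therefore at most
$$\frac{2\ell^2}{\eta}\Lambda^{i-1}d(e)=44B\ell^5\Lambda^{i-1}d(e). \tag{6}$$

*An attempt passes the check with probability at least $1/2$.* Fix $\theta$ and $j$. By (2), all long edges together have $w_j$-weight at most $1/\rho=22B\ell^2\le B\Lambda^i$.

For each call, consider the $w_j$-weight of the edges that it cuts and is responsible for. Given $\theta$, these random variables are independent. By inductive property (c), each is at most $14B\Lambda^{i-1}$. By (2) and (6), their expected sum is at most $3B\Lambda^i$. So (4) shows that, except with probability $1/(2J)$,
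$$w_j(\partial_RT)\le B\Lambda^i+6B\Lambda^i+14B\Lambda^{i-1}\ln(2J)\le14B\Lambda^i .$$
A union bound over $j$ proves the claim. The check in Step IV enforces (c).

*Property (b).* Let the endpoints of $e$ have $f$-values $f_1\le f_2$. By (5), $e$ can be cut only if
$$f_1-2\rho<\theta<f_2-\rho .$$
This open interval has length at most $\rho+d(e)$.

If $e$ is long, the interval contains at most $3d(e)/\rho$ candidates. One attempt then cuts $e$ with probability at most
$$\frac{3d(e)}{12B\rho}\le6\ell^2d(e).$$
If $e$ is short, the interval contains at most two candidates. By (6), one attempt cuts $e$ with probability at most
$$\frac{2}{12B}\cdot44B\ell^5\Lambda^{i-1}d(e)\le8\ell^5\Lambda^{i-1}d(e).$$

The output is distributed as one attempt conditioned on passing the check. This at most doubles either probability. Since $16\ell^5\le\Lambda$, property (b) follows. □

### 5.5 From Balls to a Multicut

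PROOF OF THEOREM 5.2. The optimum is zero exactly when no terminal pair is connected by edges that have positive weight in some $w_j$. In that case, return the connected components of those edges.

Otherwise the optimum is at least the smallest positive weight. Start $\lambda$ at that weight, and double it until the relaxation of order $2h+3$ is feasible for the weights $w_j/\lambda$. Then $\lambda$ is at most twice the optimum. Rescale so that $\lambda=1$, and let $\mu$ be a feasible point.

Carve $X$ inside itself with step $\gamma$, using $g_c=d(c,\cdot)$. Independently for each $a$, compute $T_a=\mathrm{BALL}_h(\mu,R_a,c_a,r_a)$. Then $I_a\subseteq T_a\subseteq O_a$, so these sets cover $X$. Assign each vertex to the first set that contains it.

Two vertices in the same part are at distance less than $2\ell\gamma\le1$, so they are not a terminal pair.

Suppose an edge is cut, and let $a$ be the first index such that $T_a$ contains one of its endpoints. Both endpoints are in $R_a$, and only one is in $T_a$. So the edge lies in $\partial_{R_a}T_a$.

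Each edge meets at most $2\ell$ of the sets $O_a$. By Lemma 5.5(b) and (2), the sum $\sum_aw_j(\partial_{R_a}T_a)$ has mean at most $2\ell\Lambda^h$. Its terms are independent and at most $14B\Lambda^h$. By (4), with probability at least $1/2$ the partition has value at most
$$4\ell\Lambda^h+14B\Lambda^h\ln(2J)\le8B\Lambda^{h+1}.$$
Repeat until this holds. The choice of $\lambda$ costs a further factor of two.

Each attempt of BALL makes at most $\nu^2$ recursive calls, and each call needs at most two attempts in expectation. The recursion has depth $h$. Together with the size of the linear program, this gives the stated running time. □

### 5.6 From a Multicut to a Placement

For a node set $S$, let $c(S)$ be the capacity leaving $S$. For a node-to-node demand matrix $Q$, let $Q(S)$ be the total demand with exactly one endpoint in $S$. We use Räcke's convex combination of decomposition trees in the following form.

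THEOREM 5.6 (Räcke [13]). *For a connected undirected network, one can compute in polynomial time a family of node sets $S$, coefficients $a_{e,S}\ge0$, and a fixed routing, such that:*

(i) *under any demand $Q$, the routing puts load at most $\sum_Sa_{e,S}Q(S)$ on each link $e$*;

(ii) $\sum_Sa_{e,S}\,c(S)\le O(\log m)\,c_e$ *for each link $e$.*

PROOF OF THEOREM 5.1. Let $Q_j^\pi$ be the node-to-node demand induced by $D_j$ and $\pi$. Define
$$\mathrm{score}(\pi)=\max_{j,e}\ \frac1{c_e}\sum_Sa_{e,S}\,Q_j^\pi(S).$$
By (i), the fixed routing has congestion at most $\mathrm{score}(\pi)$ for every matrix. An optimal placement $\pi^*$ satisfies $Q_j^{\pi^*}(S)\le\mathrm{OPT}\cdot c(S)$. So (ii) gives $\mathrm{score}(\pi^*)=O(\log m)\,\mathrm{OPT}$.

We express the score as a robust multicut, using the standard graph on literals [8]. For each user with two potential links, create one vertex per link and call the two vertices *opposites*. Add two more opposite vertices, $\top$ and $\bot$. The pairs of opposites are the terminal pairs. A placement *marks* its selected links and $\top$.

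For a user $u$ and a node set $S$, define the vertex $p(u,S)$ as follows. It is $\top$ if $L_u\subseteq S$, and $\bot$ if $L_u\cap S=\emptyset$. Otherwise it is the potential link of $u$ that reaches $S$. Then $\pi(u)\in S$ exactly when $p(u,S)$ is marked.

Create one weight function for each pair $(j,e)$. For all $u$, $v$ and $S$, add weight $a_{e,S}D_j(u,v)/c_e$ to the edge between $p(u,S)$ and $p(v,S)$. Add the same weight to its *mirror*, the edge between their opposites. Ignore loops. For any placement, the partition into marked and unmarked vertices is a solution of value $2\,\mathrm{score}(\pi)$.

Conversely, take any solution and order its parts. In each pair of opposites, mark the vertex in the earlier part. If this marks $\bot$, invert all marks. The marked links form a placement. If neither an edge nor its mirror is cut, then its endpoints are both marked or both unmarked. The score of the placement is therefore at most the value of the solution.

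Apply Theorem 5.2 with $\nu\le2n+2$ and $J=K|E|$. □

Taking $h=\lceil\sqrt{\log s/\log\log s}\,\rceil$ with $s=nmK$ gives the subpolynomial ratio stated in Section 1.

## 6. DISCUSSION: CUTS AND CLUSTERING

Theorem 5.2 with one terminal pair covers the minimum $s$–$t$ cut under many weight functions. It also covers objectives that protect the worst-off vertex.

In *min-max correlation clustering*, each edge of a weighted graph is labeled positive or negative. A partition *disagrees* with a positive edge that it cuts and with a negative edge that it does not cut. The goal is to minimize the largest total weight of disagreements at any vertex. *Min-max multicut* likewise minimizes the largest cut weight at any vertex.

COROLLARY 6.1. *On general weighted graphs with $n$ vertices, both problems have an $O(n^\varepsilon)$-approximation in expected polynomial time, for every fixed $\varepsilon>0$. Both have a $2^{O(\sqrt{\log n\log\log n})}$-approximation in expected quasi-polynomial time.*

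PROOF. For multicut, use one weight function per vertex, supported on the edges at that vertex.

For clustering, use the reduction of [7]. Replace each negative edge $uv$ by a new vertex $z$, an edge $uz$ of the same weight, and a terminal pair $\{z,v\}$. The weight function of an original vertex consists of its positive edges and the replacements of its negative edges.

A clustering extends to a multicut of the same value: put $z$ with $u$ if $u$ and $v$ are separated, and by itself otherwise. Conversely, if a multicut keeps $u$ and $v$ together, it must cut $uz$. So its restriction to the original vertices is a clustering of no greater value.

In both cases, apply Theorem 5.2 with $\nu=O(n^2)$ and $J=n$. □

## 7. RELATED WORK

### 7.1 Routing and Placement

The potential-link model is due to [1], which studies a single matrix and gives approximation algorithms for throughput. Routing for several matrices with fixed endpoints is studied in [16], and Räcke's routing [13] is competitive for all matrices at once. Neither work chooses the endpoints.

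Bansal, Lee, Nagarajan and Zafer [5] place tree and clique workloads so as to minimize congestion. Their tree algorithm rounds a relaxation inspired by Sherali–Adams, and it is a precedent for our use of load constraints that survive conditioning. Their recursion follows the workload tree. Ours has no such structure available and follows the distances of the relaxation.

### 7.2 Min-Max Cuts

Summing the weight functions gives the standard factor-$K$ approximation for min-max versions of tractable problems [2]. Kasperski and Zieliński [10] show that $s$–$t$ cut with $K$ weight functions has no polynomial-time $\log^{1-\varepsilon}K$-approximation unless NP has quasi-polynomial algorithms. Since this is our problem on two routers, a constant ratio should not be expected in Theorem 5.1. For the corresponding path problem, Li, Xu and Zhang [11] obtain a polylogarithmic ratio in quasi-polynomial time.

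Puleo and Milenkovic [12] introduced per-vertex objectives for correlation clustering. Charikar, Gupta and Schwartz [6] gave the $O(\sqrt n)$-approximation for general weighted graphs and the associated cut problems. Kalhan, Makarychev and Zhou [9] treat other norms of the disagreement vector. Corollary 6.1 improves the ratio of [6]. Min-max graph partitioning [4] is a different problem, with one weight function and a maximum over parts.

## 8. CONCLUSIONS AND FUTURE WORK

In undirected networks with two potential links per user, one placement can be computed for many traffic matrices with a loss of only $n^\varepsilon$ times a polylogarithmic factor. A third potential link makes such a guarantee NP-hard to achieve for small $\varepsilon$.

These are asymptotic worst-case results, and we have not evaluated the algorithm on traffic data. We do not obtain a polylogarithmic ratio for two links, because every level of the recursion loses a polylogarithmic factor. Whether that loss can be avoided is the main remaining question.

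## 9. REFERENCES

[1] To change traffic engineering, change the traffic matrix. Anonymous manuscript, Paper 155.

[2] H. Aissi, C. Bazgan, and D. Vanderpooten. Min–max and min–max regret versions of combinatorial optimization problems: A survey. *European J. Oper. Res.*, 2009.

[3] B. Awerbuch and D. Peleg. Sparse partitions. In *FOCS*, 1990.

[4] N. Bansal, U. Feige, R. Krauthgamer, K. Makarychev, V. Nagarajan, J. Naor, and R. Schwartz. Min-max graph partitioning and small set expansion. *SIAM J. Comput.*, 2014.

[5] N. Bansal, K.-W. Lee, V. Nagarajan, and M. Zafer. Minimum congestion mapping in a cloud. In *PODC*, 2011.

[6] M. Charikar, N. Gupta, and R. Schwartz. Local guarantees in graph cuts and clustering. In *IPCO*, 2017.

[7] E. Demaine, D. Emanuel, A. Fiat, and N. Immorlica. Correlation clustering in general weighted graphs. *Theor. Comput. Sci.*, 2006.

[8] N. Garg, V. Vazirani, and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM J. Comput.*, 1996.

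[9] S. Kalhan, K. Makarychev, and T. Zhou. Correlation clustering with local objectives. In *NeurIPS*, 2019.

[10] A. Kasperski and P. Zieliński. On the approximability of minmax (regret) network optimization problems. *Inf. Process. Lett.*, 2009.

[11] S. Li, C. Xu, and R. Zhang. Polylogarithmic approximations for robust s-t path. In *ICALP*, 2024.

[12] G. Puleo and O. Milenkovic. Correlation clustering and biclustering with locally bounded errors. In *ICML*, 2016.

[13] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. In *STOC*, 2008.

[14] T. Schaefer. The complexity of satisfiability problems. In *STOC*, 1978.

[15] H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, 1990.

[16] C. Zhang, Z. Ge, J. Kurose, Y. Liu, and D. Towsley. Optimal routing with multiple traffic matrices: Tradeoff between average case and worst case performance. In *ICNP*, 2005.
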